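# Sharp Thresholds for Dimension-Free Strong Data Processing of Regular $f$-Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when an $f$-divergence from an i.i.d. reference measure is contracted by a discrete memoryless channel at a rate independent of the blocklength. Alphabets are finite, and the input distribution is arbitrary. The function $f$ is assumed to be regular: it has a continuous positive second derivative near 1, and it satisfies doubling conditions at 0 and at infinity. For every such $f$, the answer is obtained by comparing two single-letter parameters of the source and channel with two growth indices of $f$. Only the cases where a parameter equals its index are left undecided. For channels with positive entries, we also find a single-letter formula for the infinite-blocklength contraction coefficient of the Jeffreys divergence. As an application, we consider twice continuously differentiable $f$ with $f''(1)>0$ and $f(t)=O(t\log t)$, and show that only multiples of the relative entropy have a contraction coefficient which tensorizes.

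## I. Introduction

A strong data-processing inequality asserts that a channel reduces a divergence by a factor smaller than 1. Such inequalities are often applied to $n$ uses of a memoryless channel, where the factor should stay away from 1 as $n$ grows. The relative entropy and the $\chi^2$-divergence have this property, and bounded divergences do not. This paper locates the boundary between the two behaviors.

### A. Preliminaries and Related Works

All alphabets are finite, and logarithms are natural. For a convex function $f\colon(0,\infty)\to\mathbb R$ with $f(1)=0$, let
$$D_f(P\|Q):=\sum_x Q(x)\,f\Big(\frac{P(x)}{Q(x)}\Big),\qquad f(0):=\lim_{t\to0^+}f(t).$$
Adding a multiple of $t-1$ to $f$ does not change $D_f$, so we always take $f\ge0$. Put
$$\psi(t):=f(t)/t\quad(t\ge1),\qquad \psi(t):=0\quad(0\le t<1).$$
Then $\psi$ is non-decreasing, and $f$ is non-increasing on $(0,1]$. The relative entropy is denoted by $D(\cdot\|\cdot)$.

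**Definition 1.** The function $f$ is *regular* if

1. it is twice continuously differentiable near 1, with $f''(1)>0$;
2. there is $C\ge1$ such that $f(2t)\le Cf(t)$ for $t\ge2$, and $f(t/2)\le Cf(t)$ for $0<t\le\frac12$.

A *pair* $(Q,W)$ consists of a distribution $Q$ on $\mathcal X$ and a channel $W\colon\mathcal X\to\mathcal Y$, such that $Q$ and $Q_Y:=QW$ have full support. We write $W>0$ if all transition probabilities are positive. The $n$-fold products are $Q^n$, $Q_Y^n$ and $W^n$.

**Definition 2.** The contraction coefficient and its infinite-blocklength version are
$$\mu_f(Q,W):=\sup_{P:\,0<D_f(P\|Q)<\infty}\frac{D_f(PW\|Q_Y)}{D_f(P\|Q)},\qquad \mu_f^\infty:=\sup_{n\ge1}\mu_f(Q^n,W^n).$$
The coefficient $\mu_f(Q,W)$ of the relative entropy is denoted by $\eta$. The pair is *admissible* if $0<\eta<1$.

The sequence $\mu_f(Q^n,W^n)$ is non-decreasing, as is seen by replacing $P$ with $P\times Q$. Pairs which are not admissible are degenerate: the input and output are independent, or they share a non-constant function [2].

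**Proposition 1** ([2], [3]). If $(X^n,Y^n)\sim Q^n\times W^n$, then the maximal correlation satisfies $\rho_{\rm m}^2(X^n;Y^n)=\rho_{\rm m}^2(X_1;Y_1)\le\eta$.

Our starting point is the work of Sason [1]. Its Theorems 2 and 4 treat general classes of $f$-divergences over memoryless channels, but only for product inputs. For arbitrary inputs, [1, Theorem 3] and Makur and Zheng [6] bound $\mu_f$ by a multiple of $\rho_{\rm m}^2$. When applied to $Q^n$, the multiple in [6] grows exponentially in $n$. The multiple in [1] grows linearly in $n$ for the family introduced there,
$$f_\alpha(t)=(\alpha+t)^2\log(\alpha+t)-(\alpha+1)^2\log(\alpha+1),\qquad\alpha\ge e^{-3/2}.$$

Dimension-free results are known under structural assumptions on $f$. Raginsky [4] proved that $\mu_f$ tensorizes when the $f$-entropy is subadditive and homogeneous, which covers the Alpha divergences of orders in $[1,2]$. Beigi and Gohari [5] proved tensorization of a related constant when $1/f''$ is concave. Heilman, Mossel and Oleszkiewicz [7] treated $|t-1|^p$, $p>1$. For diffusions, Cattiaux and Guillin [8] related the exponential decay of certain convex functionals, finite at 0, to $F$-Sobolev inequalities.

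Among recent works, [9] gives upper bounds for Rényi divergences over product channels which tend to 1 with $n$. The paper [10] studies input-independent coefficients of symmetrized Rényi divergences and proposes the input-dependent problem. The classification in [11] concerns a different property, namely formulas for the value of $D_f$ on product measures.

### B. Contributions

Theorem 1 decides whether $\mu_f^\infty<1$ for every regular $f$ and every admissible pair, except at two critical values. It requires no subadditivity, and no smoothness away from 1. When $f(0)=\infty$, the behaviors of $f$ at 0 and at infinity interact. For example, on a binary symmetric channel with an equiprobable reference, the symmetric $\chi^2$-divergence has a phase transition at crossover probability $\frac12(1-2^{-1/2})$.

For regular superlinear $f$, Theorem 2 gives single-letter bounds on the best contraction factor for inputs of large divergence. The bounds coincide under a continuity condition. Theorem 3 determines $\mu_f^\infty$ exactly for the weighted Jeffreys divergences. Theorem 5 characterizes the relative entropy among smooth $f$-divergences which grow no faster than it.

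The main tool is Theorem 4, which controls the upper and lower tails of the output likelihood ratio jointly. Its proof uses Marton's sequential coupling [15], and the duality between entropic and functional inequalities as developed in [13]. The separate treatment of the tails and the bulk in Appendix C follows the general plan of [8].

### C. Paper Organization

Section II states the main results, Section III illustrates them, and Section IV gives the application. The proofs are in Appendices A–E.

## II. Main Results

### A. Two thresholds

For distributions $P$ on $\mathcal X$ and $S$ on $\mathcal Y$, let
$$\Lambda(P,S):=\min_{V:\,PV=S}\ \sum_xP(x)\,D\big(V(\cdot|x)\,\|\,W(\cdot|x)\big),\qquad\Lambda(P):=\Lambda(P,Q_Y),$$
where $V$ ranges over channels. This is the exponent of the probability that an input of type $P$ produces an output of type $S$. Note that $\Lambda(P)=0$ if and only if $PW=Q_Y$. For $P\ne Q$, put
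$$a(P):=\frac{D(PW\|Q_Y)}{D(P\|Q)},\qquad b(P):=\frac{\Lambda(P)}{D(P\|Q)}.$$
The two parameters of the pair are
$$\eta=\sup_{P\neq Q} a(P),\qquad\kappa:=\sup_{P\neq Q} b(P).$$
By Lemma 1 below, $\kappa<\infty$ if and only if $W>0$. Quantities of this form describe reverse hypercontractivity [12], [14], [17].

The two indices of a regular $f$ are
$$a_f:=\sup\Big\{a\in[0,1]:\ \limsup_{t\to\infty}\frac{\psi(t^a)}{\psi(t)}<1\Big\},\qquad
b_f:=\sup\Big\{b\ge0:\ \limsup_{t\to\infty}\frac{f(t^{-b})}{\psi(t)}<\infty\Big\}.$$
Both sets are intervals containing 0. If $\psi$ is bounded, then $a_f=0$. If $f(0)<\infty$, then $b_f=\infty$.

**Theorem 1.** Let $f$ be regular, and let $(Q,W)$ be admissible.

a) Let $f(0)<\infty$. Then $\mu_f^\infty<1$ if $\eta<a_f$, and $\mu_f^\infty=1$ if $\eta>a_f$.

b) Let $f(0)=\infty$ and $W>0$. Then $\mu_f^\infty<1$ if $\eta<a_f$ and $\kappa<b_f$, and $\mu_f^\infty=1$ if $\eta>a_f$ or $\kappa>b_f$.

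c) If $f(0)=\infty$ and $W$ has a zero entry, then $\mu_f^\infty=1$.

*Proof.* See Appendix D.

The remaining cases have $\eta=a_f$ or $\kappa=b_f$, and they are not decided here. They do not affect the following classification.

**Corollary 1.** Let $f$ be regular. Then $\mu_f^\infty<1$ holds

a) for every admissible pair if and only if $a_f=1$ and $f(0)<\infty$;

b) for every admissible pair with $W>0$ if and only if $a_f=1$ and $b_f=\infty$;

c) for some admissible pair if and only if $a_f>0$ and $b_f>0$.

*Proof.* See Appendix D.

### B. Single-letter formulas

If $\psi(t)\to\infty$, define the contraction factor for inputs of large divergence by
$$\nu_f:=\lim_{d\to\infty}\ \sup\Big\{\frac{D_f(PW^n\|Q_Y^n)}{D_f(P\|Q^n)}:\ n\ge1,\ d\le D_f(P\|Q^n)<\infty\Big\}.$$
Clearly $\nu_f\le\mu_f^\infty$. For $a\in[0,1]$ and $b\ge0$, let
$$\Psi_f(a,b):=\limsup_{t\to\infty}\frac{\psi(t^a)+f(t^{-b})}{\psi(t)+f(t^{-b})}.\tag{1}$$
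This function is non-decreasing in each variable.

**Theorem 2.** Let $f$ be regular with $\psi(t)\to\infty$, and let $(Q,W)$ be admissible. If $f(0)<\infty$, let $\mathcal R:=\{(\eta,0)\}$. If $f(0)=\infty$, assume that $W>0$, and let $\mathcal R$ be the closed convex hull of $\{(a(P),b(P)):P\ne Q\}$. Define the non-decreasing function
$$\Gamma(s):=\sup_{(a,b)\in\mathcal R}\Psi_f(sa,sb),\qquad0<s<1/\eta.$$
Then
$$\Gamma(1^-)\le\nu_f\le\Gamma(1^+).$$
In particular, $\nu_f=\sup_{\mathcal R}\Psi_f$ whenever $\Gamma$ is continuous at 1.

*Proof.* See Appendix D.

**Remark 1.** The extremal inputs explain the form of (1). Their likelihood ratio has a spike of height about $t$ above a floor of height $t^{-b}$. The channel lowers the spike to $t^a$. The floor is unaffected as long as too little mass leaks from the spike into the typical outputs, and $\Lambda$ measures this leakage.

**Theorem 3.** Let $\beta>0$ and $D_f(P\|Q)=D(P\|Q)+\beta D(Q\|P)$. For every admissible pair with $W>0$,
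$$\mu_f^\infty=\nu_f=\sup_{P\ne Q}\frac{D(PW\|Q_Y)+\beta\Lambda(P)}{D(P\|Q)+\beta\Lambda(P)}\le\frac{\eta+\beta\kappa}{1+\beta\kappa}<1,\tag{2}$$
where $P$ ranges over distributions on $\mathcal X$.

*Proof.* See Appendix D.

The case $\beta=1$ is the Jeffreys divergence. Although $D(Q\|P)$ alone has $\mu_f^\infty=1$, adding any positive multiple of $D(P\|Q)$ restores dimension-free contraction when $W>0$.

### C. A strong data-processing inequality for likelihood ratios

For a distribution $P$ on $\mathcal X^n$, let $g:=P/Q^n$ and $h:=PW^n/Q_Y^n$. Let $(X,Y)\sim P\times W^n$, let $Y'\sim Q_Y^n$ be independent of $(X,Y)$, and put
$$G:=g(X),\qquad H:=h(Y),\qquad H':=h(Y').\tag{3}$$
For $\lambda\in[0,1]$, let $c(\lambda):=\sup_{P\ne Q}\{(1-\lambda)a(P)+\lambda b(P)\}$, with the supremum over distributions on $\mathcal X$. Terms carrying $\lambda$ are omitted when $\lambda=0$.

**Theorem 4.** Let $\lambda\in[0,1]$, with $\lambda=0$ unless $W>0$, and let $c>c(\lambda)$. There is $\gamma>0$ such that, for all $n$ and all $P$ on $\mathcal X^n$,
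$$\mathbb E\left[\left(\frac{H^{1-\lambda}}{(H')^{\lambda}\,G^{c}}\right)^{\gamma}\right]\le1.$$

*Proof.* See Appendix A.

For $\lambda=0$, this is a form of the hypercontractivity theorem of Ahlswede and Gács [2]. For $\lambda=1$, it is a form of reverse hypercontractivity. The intermediate values yield the region $\mathcal R$.

## III. Illustration of the Main Results

### A. Standard divergences

The table applies Theorem 1 to admissible pairs. The named divergences are regular. Where only a growth rate is given, regularity is assumed.

| Divergence | $f(0)$ | $a_f$ | $b_f$ | Is $\mu_f^\infty<1$? |
|---|---|---|---|---|
| Squared Hellinger, Jensen–Shannon | finite | 0 | $\infty$ | never |
| $f(t)\sim t\log\log t$ | finite | 0 | $\infty$ | never |
| $f(t)\sim t(\log t)^r$, $r>0$ | finite | 1 | $\infty$ | always |
| Alpha divergences of order $\ge1$; $D_{f_\alpha}$ of [1] | finite | 1 | $\infty$ | always |
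| $D(Q\Vert P)$; $\chi^2(Q\Vert P)$ | $\infty$ | 0 | 0 | never |
| $D(P\Vert Q)+\chi^2(Q\Vert P)$ | $\infty$ | 1 | 0 | never |
| Jeffreys; $\chi^2(P\Vert Q)+D(Q\Vert P)$ | $\infty$ | 1 | $\infty$ | if and only if $W>0$ |
| $\chi^2(P\Vert Q)+\chi^2(Q\Vert P)$ | $\infty$ | 1 | 1 | yes if $\kappa<1$, no if $\kappa>1$ |

In the third row, Theorem 2 gives $\nu_f=\eta^r$.

### B. The binary symmetric channel

Let $Q$ be equiprobable on $\{-1,1\}$, let $W=\mathrm{BSC}(\delta)$ with $0<\delta<\frac12$, and put $\rho:=1-2\delta$. Then $\eta=\rho^2$ by [2], and $a(P)\to\rho^2$ as $P\to Q$.

Let $P$ have mean $m$, and put $k:=\rho^2/(1-\rho^2)$. The constraint $PV=Q_Y$ says that the output has mean zero. Lagrange duality, followed by the substitution $\tanh u=-\rho\tanh s$, gives
$$\Lambda(P)=\sup_{s\in\mathbb R}\Big\{-\sum_xP(x)\log(\cosh s+\rho x\sinh s)\Big\}
=\sup_{u:\,\sinh^2u<k}\Big\{mu+\tfrac12\log\Big(1-\frac{\sinh^2u}{k}\Big)\Big\}.$$
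The last expression in braces is at most $mu-u^2/(2k)$. Hence $\Lambda(P)\le km^2/2\le kD(P\|Q)$, by Pinsker's inequality. The choice $u=km$ shows that $b(P)\to k$ as $m\to0$. Therefore
$$\eta=\rho^2,\qquad\kappa=\frac{\rho^2}{1-\rho^2},\qquad (a(P),b(P))\to(\eta,\kappa)\ \text{ as }P\to Q.\tag{4}$$
This value of $\kappa$ agrees with Borell's reverse hypercontractive inequality [18].

By (2) and (4), the Jeffreys divergence has
$$\mu_f^\infty=1-(1-\rho^2)^2=1-16\delta^2(1-\delta)^2.$$
For the symmetric $\chi^2$-divergence, let $\delta^*:=\frac12(1-2^{-1/2})\approx0.1464$. Then $\mu_f^\infty<1$ for $\delta>\delta^*$, and $\mu_f^\infty=1$ for $\delta<\delta^*$.

Neither effect is visible at $n=1$. There the two divergences equal $m\operatorname{artanh}m$ and $m^2+m^2/(1-m^2)$, and the channel maps $m$ to $\rho m$, so both coefficients equal $\rho^2$. At the value $\delta=0.11$ used in [1], the relative entropy, the Jeffreys divergence and the symmetric $\chi^2$-divergence all have coefficient $0.6084$ at $n=1$. Their limits as $n\to\infty$ are $0.6084$, $0.8466\ldots$ and $1$.

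## IV. Application: A Characterization of the Relative Entropy

The lower bounds behind Theorem 1 also restrict exact tensorization.

**Theorem 5.** Let $f$ be convex and twice continuously differentiable on $(0,\infty)$, with $f(1)=0$, $f''(1)>0$, and
$$\liminf_{t\to\infty}\frac{f(t)}{t\log t}<\infty.$$
Then $\mu_f(Q^n,W^n)=\mu_f(Q,W)$ for all pairs and all $n$ if and only if $D_f=f''(1)\,D$.

*Proof.* See Appendix E.

The growth assumption cannot be omitted, as the $\chi^2$-divergence shows.

## Appendix A: Proof of Theorem 4

**Lemma 1.** For every $\varepsilon>0$ there is $L<\infty$ such that, for all $P$ on $\mathcal X$ and $S$ on $\mathcal Y$,
$$D(S\|Q_Y)\le D(PW\|Q_Y)+\varepsilon D(P\|Q)+L\,D(S\|PW),\tag{5}$$
and, if $W>0$,
$$\Lambda(P,S)\le\Lambda(P)+\varepsilon D(P\|Q)+L\,D(S\|Q_Y).\tag{6}$$
Moreover, $\kappa<\infty$ if and only if $W>0$.

*Proof.* Let $q:=\min_yQ_Y(y)$ and $U:=PW$. For (5), we may assume that $S\ll U$. The Gibbs variational inequality gives, for $s>0$,
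$$D(S\|Q_Y)=D(S\|U)+\sum_yS\log\frac U{Q_Y}\le\Big(1+\frac1s\Big)D(S\|U)+\frac1s\log\sum_yU^{1+s}Q_Y^{-s}.$$
Since $\log z\le z-1$, the last term is at most $D_F(U\|Q_Y)$ with $F(t):=(t^{1+s}-1)/s$. On $(0,1/q]$ we have $F''(t)\le(1+s)q^{-s}/t$, so $D_F(U\|Q_Y)\le(1+s)q^{-s}D(U\|Q_Y)$. Choose $s$ with $(1+s)q^{-s}\le1+\varepsilon$, and use $D(U\|Q_Y)\le D(P\|Q)$. This proves (5).

Let $w:=\min_{x,y}W(y|x)>0$, and let $\|\cdot\|$ be the $\ell_1$ norm. The choice $V(\cdot|x)=S$ gives $\Lambda(P,S)\le1/w$. If $\|S-U\|\le w$, then $V(\cdot|x)=W(\cdot|x)+S-U$ is a channel, and $D\le\chi^2$ gives $\Lambda(P,S)\le\|S-U\|^2/w$. In all cases,
$$\Lambda(P,S)\le w^{-3}\|S-PW\|^2.\tag{7}$$
By Pinsker's inequality, $\kappa\le2w^{-3}$. Conversely, if $W(y|x)=0$, then $\Lambda$ is infinite at the point mass at $x$.

To prove (6), fix $\tau\in(0,1)$. If $\|S-Q_Y\|\le\tau q$, then $S':=Q_Y+(S-Q_Y)/\tau$ is a distribution, and $S=(1-\tau)Q_Y+\tau S'$. Convexity of $\Lambda(P,\cdot)$ and (7) give
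$$\Lambda(P,S)\le\Lambda(P)+2w^{-3}\big(\tau\|P-Q\|^2+\tau^{-1}\|S-Q_Y\|^2\big).$$
Otherwise, $\Lambda(P,S)\le1/w\le\|S-Q_Y\|^2/(w\tau^2q^2)$. Take $4\tau w^{-3}\le\varepsilon$ and apply Pinsker's inequality. ∎

Let $\Lambda_n$ be defined as $\Lambda$, with $W^n$ in place of $W$.

**Lemma 2.** Let $\lambda$ and $c$ be as in Theorem 4. There is $L\ge2$ such that, for all $n$, all $R$ on $\mathcal X^n\times\mathcal Y^n$ with marginals $R_X,R_Y$, and all $S$ on $\mathcal Y^n$,
$$(1-\lambda)D(R_Y\|Q_Y^n)+\lambda\Lambda_n(R_X,S)\le c\,D(R_X\|Q^n)+L\big[D(R\|R_X\times W^n)+D(S\|Q_Y^n)\big].\tag{8}$$

*Proof.* Apply Lemma 1 with $\varepsilon:=c-c(\lambda)$. Let $P_i:=R_{X_i|X^{i-1}}$, so that $\sum_i\mathbb E\,D(P_i\|Q)=D(R_X\|Q^n)$.

Let $U_i:=R_{Y_i|X^{i-1}Y^{i-1}}$. The chain rule and convexity give
$$D(R_Y\|Q_Y^n)\le\sum_i\mathbb E\,D(U_i\|Q_Y).$$
Under $R_X\times W^n$, the conditional law of $(X_i,Y_i)$ given the earlier pairs is $P_i\times W$. The chain rule and data processing therefore give $\sum_i\mathbb E\,D(U_i\|P_iW)\le D(R\|R_X\times W^n)$. By (5),
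$$D(R_Y\|Q_Y^n)\le\sum_i\mathbb E\,D(P_iW\|Q_Y)+\varepsilon D(R_X\|Q^n)+L\,D(R\|R_X\times W^n).$$

If $\lambda>0$, couple $R_X$ and $S$ sequentially. Given the earlier pairs, draw $(X_i,Y_i)$ from a joint law which attains $\Lambda(P_i,S_i)$, where $S_i:=S_{Y_i|Y^{i-1}}$. The resulting marginals are $R_X$ and $S$. By the chain rule and (6),
$$\Lambda_n(R_X,S)\le\sum_i\mathbb E\,\Lambda(P_i,S_i)\le\sum_i\mathbb E\,\Lambda(P_i)+\varepsilon D(R_X\|Q^n)+L\,D(S\|Q_Y^n).$$
Each $P_i$ has the same law in the last two displays. Add them with weights $1-\lambda$ and $\lambda$, and use the definition of $c(\lambda)$. ∎

*Proof of Theorem 4.* Let $R\ll P\times W^n$, let $S$ be arbitrary, and put
$$d:=D(R\|P\times W^n)=D(R_X\|P)+D(R\|R_X\times W^n).$$
Then
$$\mathbb E_R\log h\le D(R_Y\|Q_Y^n),\qquad\mathbb E_R\log g=D(R_X\|Q^n)-D(R_X\|P)\ge D(R_X\|Q^n)-d.$$
If $\lambda>0$, data processing applied to a joint law which attains $\Lambda_n(R_X,S)$ gives
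$$-\mathbb E_S\log h\le D(S\|PW^n)\le D(R_X\|P)+\Lambda_n(R_X,S)\le d+\Lambda_n(R_X,S).$$
Together with (8), these bounds yield
$$\mathbb E_R[(1-\lambda)\log h-c\log g]-\lambda\,\mathbb E_S\log h\le(L+c+1)\big[d+D(S\|Q_Y^n)\big].$$
Take $\gamma:=1/(L+c+1)$. The claim follows from the Gibbs variational formula, applied separately to $(X,Y)$ and to $Y'$. ∎

We also need a set inequality of Ahlswede and Gács [2]. For every $c\in(\eta,1)$ there is $\gamma\in(0,\frac12]$ such that, for all $n$, $A\subseteq\mathcal X^n$ and $B\subseteq\mathcal Y^n$,
$$(Q^n\times W^n)(A\times B)\le Q^n(A)^{1-c\gamma}\,Q_Y^n(B)^\gamma.\tag{9}$$
To recover it, let $p>0$ be the left side, and let $R$ be $Q^n\times W^n$ conditioned on $A\times B$. Inequality (8) with $\lambda=0$, $S=Q_Y^n$ and $\gamma:=1/L$ gives
$$-\log p=D(R_X\|Q^n)+D(R\|R_X\times W^n)\ge(1-c\gamma)D(R_X\|Q^n)+\gamma D(R_Y\|Q_Y^n).$$
The last two divergences are at least $-\log Q^n(A)$ and $-\log Q_Y^n(B)$, respectively.

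## Appendix B: Lower Bounds

In this appendix $f$ is regular, but the doubling condition at infinity is not used. The doubling condition at 0 holds automatically if $f(0)<\infty$. We use the following observation. If $\epsilon\le1\le t$ and $\epsilon\le g\le t$, then $f(g)\le f(\epsilon)+g\psi(t)$, so
$$D_f(P\|Q^n)\le f(\epsilon)+\psi(t).\tag{10}$$

**Lemma 3.** Let $P_1,\dots,P_k$ be distributions on $\mathcal X$ with $d:=\sum_iD(P_i\|Q)>0$, and let
$$0<a<\frac1d\sum_iD(P_iW\|Q_Y),\qquad0<b<\frac1d\sum_i\Lambda(P_i).$$
Then $\mu_f^\infty\ge\Psi_f(a,b)$. If $\psi(t)\to\infty$, then also $\nu_f\ge\Psi_f(a,b)$.

*Proof.* Choose $N$-types $P_{i,N}\to P_i$, and let $T_N\subseteq\mathcal X^{kN}$ be the product of their type classes. Then $Q^{kN}(T_N)=e^{-Nd+o(N)}$. For large $t$, let $N$ be the largest integer with $Q^{kN}(T_N)\ge1/t$, so that $\log t=Nd+o(N)$. Put $n:=kN$, $P^0:=Q^n(\cdot|T_N)$ and $h^0:=P^0W^n/Q_Y^n$.

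Let $B$ be the set of output sequences whose $i$-th block has a type within $N^{-1/3}$ of $P_{i,N}W$, for every $i$. Define $B'$ in the same way, with $Q_Y$ in place of $P_{i,N}W$. By Chebyshev's inequality, $P^0W^n(B)\to1$ and $Q_Y^n(B')\to1$ as $t\to\infty$. The standard bounds on types and conditional types [16, Chapter 2], and the lower semicontinuity of $\Lambda(\cdot,\cdot)$, give
$$t^aQ_Y^n(B)\to0,\qquad t^bP^0W^n(B')\to0.$$
Consequently, for each fixed $\xi\in(0,1)$,
$$P^0W^n(h^0<2t^a)\le P^0W^n(B^c)+2t^aQ_Y^n(B)\to0,$$
$$Q_Y^n(h^0>\xi t^{-b})\le Q_Y^n(B'^c)+\xi^{-1}t^bP^0W^n(B')\to0.$$

Let $\epsilon:=t^{-b}$ and $P:=\epsilon Q^n+(1-\epsilon)P^0$. This input satisfies (10). Since $h=\epsilon+(1-\epsilon)h^0$, the last two limits give
$$D_f(PW^n\|Q_Y^n)\ge(1-o(1))\big[\psi(t^a)+f((1+\xi)\epsilon)\big].$$
By convexity and doubling,
$$f((1+\xi)\epsilon)\ge f(\epsilon)-2\xi f(\epsilon/2)\ge(1-2C\xi)f(\epsilon).$$
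Take the upper limit of the ratio of divergences as $t\to\infty$, and then let $\xi\to0$. If $\psi(t)\to\infty$, the output divergence tends to infinity, and hence so does the input divergence. ∎

**Lemma 4.** If $f(0)=\infty$ and $W(y_0|x_0)=0$ for some $x_0,y_0$, then $\mu_f^\infty=1$.

*Proof.* Let $P$ be the mixture of $Q^n$ and the point mass at $(x_0,\dots,x_0)$, with weights $\epsilon$ and $1-\epsilon$. Then $h=\epsilon$ on every sequence which contains $y_0$. By (10),
$$\mu_f(Q^n,W^n)\ge\frac{\big[1-(1-Q_Y(y_0))^n\big]f(\epsilon)}{f(\epsilon)+\psi(Q(x_0)^{-n})}.$$
Let $\epsilon\to0$, and then $n\to\infty$. ∎

## Appendix C: Upper Bounds

In this appendix $f$ is regular and $(Q,W)$ is admissible. We use the notation (3), and assume that
$$\Phi:=D_f(P\|Q^n)<\infty.$$
All constants are independent of $n$ and $P$. Note that $\mathbb E\psi(G)$ is the contribution of $\{g>1\}$ to $\Phi$. Likewise, $\mathbb E\psi(H)$ is the contribution of $\{h>1\}$ to the output divergence. Both are at most $\Phi$.

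### A. Exceptional events

**Lemma 5.** Let $\varepsilon>0$.

a) For every $a\in(\eta,1)$ and all sufficiently large $M$,
$$\mathbb E[\psi(H);\,H>M,\ H>G^a]\le\varepsilon\Phi.$$

b) If $W>0$, there is $p_0\in(0,1)$ such that every event $E$ with $\mathbb P(E)\le p_0$ satisfies
$$\mathbb E\big[f(H');\,E,\ H'<\tfrac14\big]\le\varepsilon\Phi.$$

*Proof.* a) Fix $c\in(\eta,a)$, and take $\gamma$ from (9). For $i,j\ge1$, put
$$A_i:=\{2^i<g\le2^{i+1}\},\quad B_j:=\{2^j<h\le2^{j+1}\},\quad u_i:=\mathbb P(X\in A_i),\quad v_j:=\mathbb P(Y\in B_j).$$
Then $\sum_i\psi(2^i)u_i\le\Phi$ and $\sum_j\psi(2^j)v_j\le\Phi$. Also, $\psi(2t)\le C\psi(t)$ for $t\ge2$. Let $J>m\ge1$ be integers, and let $M\ge2^J$. For $j\ge J$,
$$\mathbb P(Y\in B_j,\ G\le2^{j-m})\le2^{j-m}Q_Y^n(B_j)\le2^{-m}v_j.$$
These events contribute at most $C2^{-m}\Phi$ in total.

The rest of the event $\{H>M,\ H>G^a\}$ is covered by the sets $A_i\times B_j$ with $j\ge J$ and $j-m\le i<(j+1)/a$. The exponents in (9) sum to at least 1, so
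$$\mathbb P(X\in A_i,\,Y\in B_j)\le2^{i+1}(2^{-i}u_i)^{1-c\gamma}(2^{-j}v_j)^\gamma\le2^{1+\gamma(ci-j)}\max\{u_i,v_j\}.$$
For these indices, $\psi(2^{j+1})\max\{u_i,v_j\}\le C^{m+1}\Phi$. Their total contribution is therefore at most
$$2C^{m+1}\Phi\sum_{j\ge J}\frac{j+1}a\,2^{\gamma(c(j+1)/a-j)}.$$
The series converges because $c<a$. Choose $m$ large, and then $J$ large.

b) Fix $c\in(\eta,1)$, and take $\gamma$ from (9). For $z>0$, let $B:=\{h<\frac14,\ f(h)>z\}$. If $B$ is non-empty, put $r:=\max_Bh>0$ and $A:=\{g<2r\}$. Under $Q^n\times W^n$, the conditional mean of $g$ given the output $y$ is $h(y)$. By Markov's inequality, $A$ has conditional probability at least $\frac12$ given any $y\in B$. Hence (9) gives $Q_Y^n(B)^{1-\gamma}\le2Q^n(A)^{1-c\gamma}$.

Let $p:=\mathbb P(E,\,Y'\in B)\le\min\{p_0,Q_Y^n(B)\}$. Then $p^{1-c\gamma}\le2p_0^{(1-c)\gamma}Q^n(A)^{1-c\gamma}$. On $A$ we have $f(g)\ge f(2r)\ge f(r)/C>z/C$. Since $1-c\gamma\in[\frac12,1]$, it follows that
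$$p\le4p_0^{(1-c)\gamma}\,Q^n\big(f(g)>z/C\big).$$
Integration over $z>0$ bounds the expectation by $4Cp_0^{(1-c)\gamma}\Phi$. ∎

### B. The tails

**Lemma 6.** Under the assumptions of Theorem 2, let $\Gamma(1^+)<\theta<1$. There is $M>1$ such that
$$\sum_{y:\,h(y)\notin I}Q_Y^n(y)f(h(y))\le\theta\Phi,$$
where $I:=[0,M]$ if $f(0)<\infty$, and $I:=[1/M,M]$ otherwise.

*Proof.* Since $\theta$ can be decreased slightly, it suffices to obtain the bound $(\theta+2\varepsilon)\Phi$ for an arbitrary $\varepsilon>0$. Choose $s\in(1,1/\eta)$ with $\Gamma(s)<\theta$. The set $\mathcal R$ contains a point with first coordinate $\eta$, so $\Psi_f(s\eta,0)<\theta$. Thus $\psi(t^{s\eta})\le\theta\psi(t)$ for large $t$. For all large $M$, it follows that
$$\psi(H)1\{H>M\}\le\theta\psi(G)+\psi(H)1\{H>M,\ H>G^{s\eta}\}.\tag{11}$$
If $f(0)<\infty$, the result follows from (11) and Lemma 5a).

Let $f(0)=\infty$. Let $\mathcal D$ be the set of points of $[0,\infty)^2$ which are coordinatewise dominated by a point of $\mathcal R$. It is compact and convex, and it contains a square $[0,r]^2$ with $r>0$. Hence $\mathcal D+(\delta,\delta)\subseteq s\mathcal D$ for some $\delta>0$. Let $\mathcal G:=\{0,\delta,2\delta,\dots\}^2$, and let
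$$\mathcal F:=(\mathcal G\cap\mathcal D)+(\delta,\delta).$$
This set is finite, and $\Psi_f<\theta$ on it. So there is $t_0>1$ such that
$$\psi(t^a)+(1-\theta)f(t^{-b})\le\theta\psi(t)\qquad\text{for all }(a,b)\in\mathcal F,\ t\ge t_0.\tag{12}$$

For $t_1\ge t_0$, put
$$T:=\max\{G,t_1\},\qquad Z:=\Big(\frac{\log^+H}{\log T},\ \frac{\log^+(1/H')}{\log T}\Big).$$
Let $E$ be the event that $Z$, rounded down coordinatewise to $\mathcal G$, lies outside $\mathcal D$. On $E$, the point $Z$ dominates one of the finitely many minimal elements $(a,b)$ of $\mathcal G\setminus\mathcal D$.

Fix such an element. Separating it from the closed convex set $\mathcal R-[0,\infty)^2$ gives $\lambda\in[0,1]$ and $c$ with
$$c(\lambda)<c<c':=(1-\lambda)a+\lambda b.$$
We take $\lambda=0$ if $b=0$, and $\lambda=1$ if $a=0$. Then $Z\ge(a,b)$ implies
$$H^{1-\lambda}(H')^{-\lambda}\ge T^{c'}\ge G^c\,t_1^{c'-c}.$$
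By Theorem 4 and Markov's inequality, this has probability at most $t_1^{-\gamma(c'-c)}$. We can therefore fix $t_1$ so that $\mathbb P(E)\le p_0$, with $p_0$ from Lemma 5b). Then take $M\ge\max\{4,t_1,t_1^{s\kappa}\}$, large enough for (11) and for Lemma 5a) with $a=s\eta$.

Outside $E$, there is $(a,b)\in\mathcal F$ with $H\le T^a$ and $H'\ge T^{-b}$. Consequently, outside $E$,
$$\psi(H)1\{H>M\}+(1-\theta)f(H')1\{H'<1/M\}\le\theta\psi(G).\tag{13}$$
Indeed, the left side vanishes if $G\le t_1$, and (12) applies with $t=G$ otherwise.

Let $\Sigma_+:=\mathbb E[\psi(H);H>M]$ and $\Sigma_-:=\mathbb E[f(H');H'<1/M]$. The sum in the lemma equals $\Sigma_++\Sigma_-$. Using (13) outside $E$, and (11) with Lemma 5 on $E$, we get
$$\Sigma_++(1-\theta)\Sigma_-\le\theta\,\mathbb E\psi(G)+2\varepsilon\Phi.$$
Data processing for the convex function $f(\min\{t,1\})$ gives $\Sigma_-\le\Phi-\mathbb E\psi(G)$. Adding $\theta$ times this inequality completes the proof. ∎

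### C. The bulk

Let $\Delta:=\Phi-D_f(PW^n\|Q_Y^n)$.

**Lemma 7.** Let $\psi(t)\to\infty$, let $I\subset[0,\infty)$ be a compact interval on which $f$ is finite, and let $\varepsilon>0$. There is $C'<\infty$ such that
$$\sum_{y:\,h(y)\in I}Q_Y^n(y)f(h(y))\le C'\Delta+\varepsilon\Phi.$$

*Proof.* In this proof, $\mathsf E$ denotes expectation under $Q^n\times W^n$, so $h$ is the conditional mean of $g$ given the output. Choose $r\in(0,1)$ and $m>0$ such that $f''\ge m$ on $[1-r,1+r]$. Let $\pi(t)$ be $t-1$ clipped to $[-r,r]$, and let $F(t):=\int_1^t\pi(u)\,du$. The function $f-mF$ is convex, and $\pi$ is non-decreasing and 1-Lipschitz. Hence
$$\Delta\ge m\,\mathsf E\big[F(g)-F(h)-\pi(h)(g-h)\big]\ge\frac m2\,\mathsf E\big[(\pi(g)-\pi(h))^2\big].$$
Put $U:=\pi(h)$ and $\sigma^2:=\operatorname{Var}U$. By Proposition 1, the squared correlation of $\pi(g)$ and $U$ is at most $\eta$. Therefore
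$$\Delta\ge\tfrac12m(1-\eta)\sigma^2.\tag{14}$$

It remains to bound $z:=|\mathsf EU|\le1$. Since $\mathsf Eh=1$, we have $\mathsf E(h-1)^+=\mathsf E(1-h)^+$. Let $M'>1$. If $\mathsf EU=-z<0$, then $4zU^+\le(U+z)^2$, and
$$z\le\mathsf E(1-h)^+=\mathsf E(h-1)^+\le\frac{M'}r\,\mathsf EU^++\mathsf E[h;h>M']\le\frac{M'\sigma^2}{4rz}+\frac\Phi{\psi(M')}.$$
If $\mathsf EU=z>0$, then similarly
$$z\le\mathsf E(h-1)^+=\mathsf E(1-h)^+\le\frac1r\,\mathsf E(-U)^+\le\frac{\sigma^2}{4rz}.$$
In all cases,
$$\mathsf EU^2=\sigma^2+z^2\le\Big(1+\frac{M'}{4r}\Big)\sigma^2+\frac\Phi{\psi(M')}.$$
There is a constant $C_I$ with $f\le C_I\pi^2$ on $I$. Choose $M'$ with $C_I/\psi(M')\le\varepsilon$, and apply (14). ∎

## Appendix D: Proofs of Theorems 1–3 and Corollary 1

### A. Proof of Theorem 1

One minus the ratio in (1) equals
$$\frac{1-\psi(t^a)/\psi(t)}{1+f(t^{-b})/\psi(t)}.$$
Hence $\Psi_f(a,b)<1$ if $a<a_f$ and $b<b_f$, whereas $\Psi_f(a,b)=1$ if $a>a_f$ or $b>b_f$.

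Suppose that $\eta>a_f$ or $\kappa>b_f$. Choose $P_1$ with $a(P_1)>a_f$ or $b(P_1)>b_f$, respectively. In either case $P_1W\ne Q_Y$, so both $a(P_1)$ and $b(P_1)$ are positive. Lemma 3 with $k=1$ gives $\mu_f^\infty=1$. Item c) is Lemma 4.

Now assume the sufficient conditions in Item a) or b). Since $a_f>0$, we have $\psi(t)\to\infty$. For $s>1$ close to 1, we have $\Gamma(s)=\Psi_f(s\eta,0)<1$ in Item a), and $\Gamma(s)\le\Psi_f(s\eta,s\kappa)<1$ in Item b). Fix $\theta\in(\Gamma(1^+),1)$ and $\varepsilon:=(1-\theta)/2$. Lemmas 6 and 7 give
$$\Phi-\Delta\le(\theta+\varepsilon)\Phi+C'\Delta.$$
Thus $\Delta\ge\varepsilon\Phi/(1+C')$ for all $n$ and $P$, which means that $\mu_f^\infty<1$. ∎

### B. Proof of Corollary 1

By (4), binary symmetric channels realize all values of $\eta$ in $(0,1)$ and all values of $\kappa$ in $(0,\infty)$, and the two parameters tend to 0 together. The erasure channel with erasure probability $\frac12$ has $\eta=\frac12$ and has zero entries. Every admissible pair has $\kappa>0$, and $b_f<\infty$ implies $f(0)=\infty$. All three items now follow from Theorem 1. ∎

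### C. Proof of Theorem 2

The upper bound is trivial if $\Gamma(1^+)=1$. Otherwise, for every $\theta\in(\Gamma(1^+),1)$, Lemma 6 gives
$$D_f(PW^n\|Q_Y^n)\le\theta\Phi+\max_If,$$
so $\nu_f\le\theta$.

For the lower bound, fix $s<1$. If $f(0)<\infty$, apply Lemma 3 with $k=1$, $a(P_1)>a=s\eta$, and a small $b>0$. This gives $\nu_f\ge\Psi_f(s\eta,0)=\Gamma(s)$.

If $f(0)=\infty$, consider the points
$$\frac{\big(\sum_iD(P_iW\|Q_Y),\ \sum_i\Lambda(P_i)\big)}{\sum_iD(P_i\|Q)}.$$
They are convex combinations of the points $(a(P_i),b(P_i))$, with weights proportional to $D(P_i\|Q)$. Repetitions among the $P_i$ are allowed, and some $P$ has $PW\ne Q_Y$. So the points of this form with both coordinates positive are dense in $\mathcal R$. For every $(a,b)\in\mathcal R$, one of them strictly dominates $(sa,sb)$. Lemma 3 and the monotonicity of $\Psi_f$ give $\nu_f\ge\Gamma(s)$. ∎

### D. Proof of Theorem 3

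Let $\theta$ be the supremum in (2). The bound $\theta\le(\eta+\beta\kappa)/(1+\beta\kappa)$ holds by monotonicity. Here $\psi(t)=\log t+O(1)$ and $f(t^{-b})=\beta b\log t+O(1)$, so
$$\Psi_f(a,b)=\frac{a+\beta b}{1+\beta b}.$$
The sublevel sets of this function are convex, so its supremum over $\mathcal R$ equals $\theta$. Since $\mathcal R$ is compact, $\Gamma$ is continuous. Theorem 2 gives $\mu_f^\infty\ge\nu_f=\theta$.

Define $\lambda$ by $\lambda/(1-\lambda)=(1-\theta)\beta$. The definition of $\theta$ gives $c(\lambda)\le(1-\lambda)\theta$. Apply (8) with $R=P\times W^n$ and $S=Q_Y^n$, and let $c\downarrow c(\lambda)$. Since $D(Q_Y^n\|PW^n)\le\Lambda_n(P,Q_Y^n)$ by data processing, we obtain
$$D(PW^n\|Q_Y^n)+(1-\theta)\beta\,D(Q_Y^n\|PW^n)\le\theta\,D(P\|Q^n).$$
Adding $\theta\beta\,D(Q_Y^n\|PW^n)\le\theta\beta\,D(Q^n\|P)$ shows that $\mu_f^\infty\le\theta$. ∎

## Appendix E: Proof of Theorem 5

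The coefficient of the relative entropy tensorizes [2], [4]. For the converse, scale $f$ so that $f''(1)=1$, and put $\ell:=\liminf_{t\to\infty}\psi(t)/\log t<\infty$.

*Step 1: superadditivity.* Let $W$ erase its input with probability $\frac12$, so that $\mu_f(Q,W)=\frac12$. Lemma 4 forces $f(0)<\infty$; its proof uses no doubling condition. For $n=2$, the output divergence is
$$\tfrac14\big[D_f(P_{12}\|Q^2)+D_f(P_1\|Q)+D_f(P_2\|Q)\big],$$
where $P_1,P_2$ are the marginals of $P_{12}$. Tensorization therefore gives
$$D_f(P_{12}\|Q_1\times Q_2)\ge D_f(P_1\|Q_1)+D_f(P_2\|Q_2)\tag{15}$$
when $Q_1=Q_2$. The general case follows by taking $Q=Q_1\times Q_2$, with a likelihood ratio which depends only on the first component of the first letter and the second component of the second letter. By induction, (15) extends to any number of factors.

*Step 2: $D_f\le\ell D$.* Fix $P\ne Q$, and construct $P^0$ as in Lemma 3 with $k=1$ and $P_1=P$. Each marginal of $P^0$ equals the type $P_{1,N}$. By (15) and (10),
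$$N\,D_f(P_{1,N}\|Q)\le f(0)+\psi(t).$$
Since $\log t\sim N\,D(P\|Q)$, we get $D_f(P\|Q)\le\ell\,D(P\|Q)$. Letting $P\to Q$ shows that $\ell\ge1$.

*Step 3: $\mu_f(Q,W)\ge\eta$ for every admissible pair.* For $a\in(0,1)$, we have $\Psi_f(a,0)\ge a$. Otherwise, $\psi(t^a)\le a'\psi(t)$ for some $a'<a$ and all large $t$, which gives the contradiction $a\ell\le a'\ell$. Lemma 3 now yields $\mu_f(Q,W)=\mu_f^\infty\ge\eta$.

*Step 4: $\ell=1$.* Let $d_f(p\|q)$ and $d(p\|q)$ denote the divergences between Bernoulli distributions. Take $Q=\mathrm{Bernoulli}(q)$ and $W=\mathrm{BSC}(\frac{1-\rho}2)$. As $\rho\to0$, the output $f$-divergence and the output relative entropy both equal $2\rho^2(p-q)^2(1+o(1))$, uniformly in $p$. By Step 3,
$$\inf_{p\ne q}\frac{d_f(p\|q)}{(p-q)^2}\le\inf_{p\ne q}\frac{d(p\|q)}{(p-q)^2}\le\frac{\log(1/q)}{(1-q)^2}.\tag{16}$$
Let $q\to0$, and put $p_*:=1/\log^2(1/q)$. For $p\ge2q$, the ratio on the left is at least $\psi(p/q)/p$. There are three ranges.

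- For $p\ge p_*$, the ratio is at least $\psi(p_*/q)\ge(\ell-o(1))\log(1/q)$.
- For $2q\le p<p_*$, it is at least $\psi(2)\log^2(1/q)$.
- For $p<2q$, it is at least $c_0/q$, where $c_0>0$ satisfies $f(t)\ge c_0(t-1)^2$ on $[0,2]$.

Thus (16) gives $\ell\le1$.

*Step 5: $D_f\ge D$.* Let $g>0$ be a likelihood ratio with respect to $Q_1$, let $u$ be any function on the same alphabet, and let $Q_2$ be equiprobable on $\{-1,1\}$. Apply (15) to the likelihood ratio $g(x_1)+\epsilon u(x_1)x_2$, and let $\epsilon\to0$. This gives
$$\mathbb E_{Q_1}[f''(g)u^2]\ge(\mathbb E_{Q_1}u)^2.$$
Taking $u$ to be an indicator shows that $f''>0$ everywhere. Put $\phi:=1/f''$. Taking $u=\phi(g)$ gives $\mathbb E_{Q_1}\phi(g)\le1$. When $g$ takes two values $s<1<t$, this reads
$$\frac{\phi(t)-1}{t-1}\le\frac{1-\phi(s)}{1-s}.\tag{17}$$
The right side is at most $1/(1-s)$, so letting $s\to0$ gives $\phi(t)\le t$ for $t>1$.

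If the left side of (17) were bounded by some $\sigma\in(0,1)$ for all $t>1$, then $f''(t)\ge1/(1+\sigma(t-1))$ would give $\ell\ge1/\sigma>1$. Hence its supremum is 1, and (17) gives $\phi(s)\le s$ for $s<1$. Thus $f''(t)\ge1/t$ for all $t>0$, so $D_f\ge D$. Steps 2 and 4 give the reverse inequality. ∎
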